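# Optimal Distance-Dependent Bounds for the Binary Reduction of Multiclass Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiclass problem can be learned by comparing the true class of each example with every other class. Joshi et al. bounded the error of this reduction through the quadratic mean of the distances between the compared feature vectors. We determine the correct dependence on these distances. Our bound is computed from the sample, needs no boundedness or moment assumption, and improves as the empirical loss decreases. For two classes it recovers the tight margin bound of Larsen and Schalburg. For $K$ classes it replaces the squared radius of the data by a quantity that can be $K-1$ times smaller. We prove a matching lower bound for every number of classes, every sample size, every error level up to $1/2$, and every law of the distances that stays above a constant multiple of the margin.

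## 1 Introduction

When classes are numerous, it is attractive to describe each couple (example, class) by joint features and to learn one weight vector for all classes. Training then amounts to classifying the $n=m(K-1)$ pairs that oppose the true class of one of $m$ examples to a wrong class. Joshi, Amini, Partalas, Ralaivola, Usunier and Gaussier [9] proved a generalization bound for this reduction. For weight vectors of norm at most $B$, its capacity term is $2B/\sqrt m$ times the quadratic mean of the distances within the pairs.

This guarantee has two weaknesses. A few distant classes can dominate the quadratic mean and make it grow polynomially with $K$. Moreover, the rate stays at $m^{-1/2}$ even when the training loss is zero. The sharpest binary margin bound [11] removes the second weakness but aggravates the first, since it depends on the largest distance.

In this paper we remove both. We rank the pairs of each example by decreasing distance and discount the $k$-th distance by the factor $\sqrt{k/(K-1)}$. Pairs whose discounted distance remains large are charged what a classifier could gain by memorizing them. All other pairs enjoy a fast rate. The resulting bound is optimal up to an absolute constant for each admissible law of the distances separately.

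Section 2 reviews earlier results. Section 3 states and proves the bound and draws its consequences. The lower bound is in Section 4.

## 2 Related work

The analysis of [9] rests on Janson's covers of a dependency graph [7] and on the fractional Rademacher complexity [19]. Localized versions of this complexity were developed in [16,17] and applied to the reduction in [8]. They are expressed through the complexity of a variance-constrained class, and do not identify the optimal dependence on the distances. For multiclass and structured losses, bounds with a logarithmic dependence on the number of labels are known for bounded features [15].

For $K=2$ and distances at most $R$, fast margin bounds were obtained in [13,5]. The best one is due to Larsen and Schalburg [11]. If $\ell$ is the empirical margin error and $\gamma=B^2R^2/m$, it bounds the excess of the true error over $\ell$ by a constant times

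$$\sqrt{\ell\Big(\gamma\ln\frac e\ell+\frac{\ln(e/\delta)}m\Big)}+\gamma\ln\frac e\gamma+\frac{\ln(e/\delta)}m. \tag{1}$$

This matches the lower bound of Grønlund, Kamma and Larsen [5] when only $R$ is known. Hanneke and Kontorovich [6] remove the logarithm for the output of the hard-margin SVM, whereas we study bounds that hold for all weight vectors. Moment conditions in place of a radius were considered in [12].

Our proof borrows several ideas. Gaussian perturbation of the weights comes from PAC-Bayesian margin bounds [13]. Measuring information about the split of a double sample is due to Steinke and Zakynthinou [18], and chaining mutual information to Asadi, Abbe and Verdú [1]. Posteriors of a Gaussian channel are used as in stochastic localization [4]. Sharing one budget among all noise levels was suggested by the converse for Gaussian broadcast channels [2]. Our second lower bound construction exploits under-sampled cells, as in [5].

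## 3 Generalization of the binary reduction

### 3.1 Framework

Let $\mathcal S$ consist of $m$ examples drawn i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{1,\dots,K\}$, with $K\ge2$. Let $\Phi$ be a fixed measurable map from this space to a separable Hilbert space. Throughout, weight vectors satisfy $\|w\|\le B$, where $B>0$.

An example $\xi=(x,y)$ yields the $K-1$ vectors $\Phi(x,y)-\Phi(x,y')$, $y'\ne y$. We list them **by non-increasing norm** as $z_1,\dots,z_{K-1}$ and call $r_k=\|z_k\|$ the distances. Thus $r_k^2$ is the quantity $d_\kappa$ of [9]. An additional index $i$ refers to the $i$-th training example. We write $\operatorname{av}_k$ for $\frac1{K-1}\sum_{k=1}^{K-1}$, and $\lesssim$ for an inequality up to an absolute constant.

With $\mathcal L(t)=\min(1,\max(1-t,0))$, the generalization error and the empirical surrogate loss are

$$L(w)=\mathbb E\operatorname{av}_k\mathbb 1_{\langle w,z_k\rangle\le0},\qquad \hat\epsilon(w)=\frac1n\sum_{i,k}\mathcal L(\langle w,z_{ik}\rangle).$$

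Theorem 1 of [9] states that, with probability at least $1-\delta$, every $w$ satisfies

$$L(w)\le\hat\epsilon(w)+\frac{2B\mathfrak G}{m\sqrt{K-1}}+3\sqrt{\frac{\ln(2/\delta)}{2m}},\qquad \mathfrak G^2=\sum_{i,k}r_{ik}^2. \tag{2}$$

### 3.2 Discounting Strategy

Put $\alpha_k=k/(K-1)$ and define the *discounted distances* $\rho_k=\sqrt{\alpha_k}\,r_k$. For $s\ge0$, call a pair *long* if its discounted distance exceeds $s$, and set

$$\Psi(s)=\max_{t\in\mathbb R_+^m,\ \|t\|\le B}\ \frac1n\sum_{i,k:\ \rho_{ik}>s}\min(1,t_ir_{ik}),\qquad p(s)=\frac1n\sum_{i,k}e^{-s^2/\rho_{ik}^2}.$$

Terms with $\rho_{ik}=0$ are zero. Both quantities are non-increasing in $s$, and $\Psi(s)$ is the value of a concave maximization problem.

**Theorem 1** *There is an absolute constant $C$ such that, for all $K,m,B,\mathcal D,\Phi$ and $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all $\|w\|\le B$ and all $s\ge0$,*

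$$L(w)\le\hat\epsilon(w)+C\Big(\Psi(s)+\sqrt{(\hat\epsilon(w)+p(s))\,\Lambda_s}+\Lambda_s\Big),\qquad \Lambda_s=\frac{B^2s^2+\ln(e/\delta)}m. \tag{3}$$

The proof uses three lemmas. Pairs at different distances require approximations of $w$ at different precisions. The first lemma shows that a single budget of order $B^2$ pays for all precisions together.

**Lemma 1** *Let $\sigma$ be uniform on a set $A\subseteq\{-1,1\}^m$ with $|A|\ge e^{-u}2^m$, and let $w=w(\sigma)$ have norm at most $B$. There are random vectors $(V_j)_{j\in\mathbb Z}$ and numbers $\eta_i,\beta_{ij}\ge0$, with $\sum_i\eta_i^2\le2u$ and $\sum_{i,j}\beta_{ij}^2\le4B^2$, such that*

$$\mathbb P(|\langle V_j-w,z\rangle|\ge d)\le3\exp\Big(-\frac{2^jd^2}{18\|z\|^2}\Big) \tag{4}$$

*for every fixed $z\ne0$ and $d>0$, and*

$$|\mathbb E\,\sigma_if|\le(\eta_i^2+2^j\beta_{ij}^2)^{1/2}(\mathbb Ef^2)^{1/2} \tag{5}$$

*for every bounded function $f$ of $V_{\le j}=(V_l)_{l\le j}$.*

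*Proof.* We work in the finite-dimensional span of the values of $w$. Let $g,g'$ be independent standard Gaussian vectors there, and let $H$ and $I$ denote entropy and mutual information. For $t>0$ put $Y=w+g/\sqrt t$ and $J(t)=I(w;Y)$. Comparing the conditional law of $Y$ with that of $g/\sqrt t$ gives $0\le J(t)\le tB^2/2$.

Using fresh randomness, draw $w'$ from the conditional law of $w$ given $Y$, and put $V=w'+g'/\sqrt t$. The couple $(w',Y)$ has the law of $(w,Y)$. Hence each of $Y-w$, $w'-Y$ and $V-w'$ has the law of $g/\sqrt t$. A union bound gives (4) for $t=2^j$.

Given $w'$, the vectors $Y$ and $V$ are independent Gaussian observations of $w'$. Their average is a sufficient statistic, so $I(w';Y,V)=J(2t)$. Since $\sigma\to Y\to V$ is a Markov chain,

$$I(\sigma;V)\le I(Y;V)=I(w';V)-I(w';V\mid Y)=2J(t)-J(2t).$$

Construct $V_j$ in this way with $t=2^j$, independently over $j$ given $\sigma$. The following sum telescopes:

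$$\sum_j2^{-j}I(\sigma;V_j)\le2\sum_j\Big(\frac{J(2^j)}{2^j}-\frac{J(2^{j+1})}{2^{j+1}}\Big)\le B^2.$$

Conditional independence gives $I(\sigma;V_{\le j})\le\sum_{l\le j}I(\sigma;V_l)$. Therefore $\sum_j2^{-j}I(\sigma;V_{\le j})\le2B^2$.

Now define

$$\eta_i^2=2\big(\ln2-H(\sigma_i\mid\sigma_{<i})\big),\qquad 2^j\beta_{ij}^2=2I(\sigma_i;V_{\le j}\mid\sigma_{<i}).$$

The chain rule gives the two bounds on their sums. By Pinsker's inequality, and because conditioning reduces entropy,

$$\mathbb E\big[\mathbb E(\sigma_i\mid V_{\le j})^2\big]\le2\big(\ln2-H(\sigma_i\mid V_{\le j},\sigma_{<i})\big)=\eta_i^2+2^j\beta_{ij}^2.$$

Inequality (5) follows by Cauchy–Schwarz. ∎

The second lemma treats one pair. In its application, $X$ is the margin of the pair, and the sign equals $1$ when the pair is used for training.

**Lemma 2** *Let $\sigma$ be a random sign, and let $X$ and $(X_j)_{j\in\mathbb Z}$ be real random variables. Let $r>0$ and $\eta,D_j\ge0$. Suppose that*

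- *$\mathbb P(|X_j-X|\ge d)\le3\exp(-2^jd^2/(18r^2))$ for all $d>0$;*
- *$|\mathbb E\,\sigma f|\le(\eta^2+D_j)^{1/2}(\mathbb Ef^2)^{1/2}$ for all bounded functions $f$ of $X_{\le j}$.*

*Put $q=\mathbb P(X\le0,\sigma=-1)$ and $G=q-\mathbb E[\mathcal L(X)\mathbb 1_{\sigma=1}]$. If $G>0$, then for every $\Gamma\ge r\sqrt{\ln(e/q)}$,*

$$G\lesssim\eta\sqrt q+\sqrt q\sum_{j:\,2^j\ge\Gamma^2}\Gamma^22^{-j}\sqrt{D_j}+\Gamma\sup_j2^{-j/2}q^{1/3}\min(q,D_j)^{2/3}. \tag{6}$$

*Proof.* Write $\mu(E)=\mathbb P(E,\sigma=-1)$, $\nu(E)=\mathbb P(E,\sigma=1)$ and $h_j=(\eta^2+D_j)^{1/2}$. Since $G>0$, we have $\nu(X\le1/2)\le2q$. Let

$$a=1/24,\qquad \mu_0=\mu(0<X\le2a),\qquad \Delta(\theta)=\mu(X\le\theta)-\nu(X\le\theta+a).$$

The pointwise inequality $\frac12(\mathbb 1_{X\le a}+\mathbb 1_{X\le3a})\le\mathcal L(X)+X\mathbb 1_{0<X\le a}$ gives

$$G\le\tfrac12\Delta(0)+\tfrac12\Delta(2a)+\Big(\mathbb E[X\mathbb 1_{0<X\le a,\ \sigma=1}]-\tfrac12\mu_0\Big). \tag{7}$$

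*The threshold terms.* Let $j_0$ be the least integer with $2^{j_0}\ge C_0\Gamma^2$, where $C_0$ is a large absolute constant. If $h_{j_0}^2>q$, then $G\le q\le h_{j_0}\sqrt q$ and (6) holds. Assume therefore that $h_{j_0}^2\le q$.

Fix $\theta\in\{0,2a\}$. Put $c=\theta+a/2$, $d_l=2^{-l/4}a/24$ and $b_l=d_1+\dots+d_l<a/4$, with $b_0=0$. For $l\ge0$ define

$$F_l=\begin{cases}1&\text{if }X_{j_0+l}\le c-b_l,\\ 0&\text{if }X_{j_0+l}>c+b_l,\\ F_{l-1}&\text{otherwise.}\end{cases}$$

The last case cannot occur for $l=0$. If $F_l\ne F_{l-1}$, then $|X_{j_0+l}-X_{j_0+l-1}|>d_l$. For $C_0$ large enough, this yields

$$\mathbb P(F_l\ne F_{l-1})\le6\exp\big(-2^{l/2}\ln(e/q)\big)\lesssim4^{-l}q.$$

Hence $|\mathbb E\,\sigma(F_l-F_{l-1})|\lesssim2^{-l}h_{j_0+l}\sqrt q$.

Next, $\nu(F_0=1)\le\nu(X\le1/2)+\mathbb P(|X_{j_0}-X|\ge a/2)\le5q$. If $x=-\mathbb E\,\sigma F_0$ is positive, it thus satisfies $x\le h_{j_0}\sqrt{x+10q}$. It follows that $x\le h_{j_0}^2+h_{j_0}\sqrt{10q}\lesssim h_{j_0}\sqrt q$.

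Finally, $\mathbb 1_{X\le\theta}\le F_l\le\mathbb 1_{X\le\theta+a}$ whenever $|X_{j_0+l}-X|<a/4$, and the probability of this event tends to one. Consequently

$$\Delta(\theta)\le\liminf_{l\to\infty}(-\mathbb E\,\sigma F_l)\lesssim\sqrt q\sum_{l\ge0}2^{-l}h_{j_0+l}.$$

The first two terms of (6) cover this bound.

*The small margins.* Let $\gamma$ range over $a,a/2,a/4,\dots$, and put $\nu_\gamma=\nu(\gamma/2<X\le\gamma)\le2q$. We omit the values with $\nu_\gamma=0$. Let $j=j(\gamma)$ be the least integer with $2^j\ge288r^2\gamma^{-2}\ln(24/\nu_\gamma)$. Then $\mathbb P(|X_j-X|\ge\gamma/4)\le\nu_\gamma/8$.

The event $E=\{\gamma/4<X_j\le5\gamma/4\}$ therefore satisfies $\nu(E)\ge7\nu_\gamma/8$ and $\mu(E)\le\mu_0+\nu_\gamma/8$. Also $\nu(E)-\mu(E)\le h_j\sqrt{\nu(E)+\mu(E)}$, which implies $\nu(E)\le3\mu(E)+h_j^2$. Thus $\nu_\gamma\le6\mu_0+2h_j^2$, and so

$$\nu_\gamma\le6\mu_0+2\eta\sqrt q+v_\gamma,\qquad v_\gamma=\min(\nu_\gamma,2D_{j(\gamma)}).$$

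Since $\sum_\gamma\gamma\le1/12$, the bracket in (7) is at most $\eta\sqrt q+\sum_\gamma\gamma v_\gamma$.

Let $W$ be the last term of (6). If $v_\gamma>0$, then

$$\ln(24/\nu_\gamma)\le\ln(24/v_\gamma)\lesssim(q/v_\gamma)^{1/6}\ln(e/q).$$

The minimality of $j$ now gives $\gamma\lesssim\Gamma2^{-j/2}(q/v_\gamma)^{1/12}$, and hence $\gamma v_\gamma^{3/4}q^{1/4}\lesssim W$. Together with $v_\gamma\le2q$, this shows

$$\gamma v_\gamma\lesssim\min\Big(\gamma q,\ W\big(W/(\gamma q)\big)^{1/3}\Big).$$

Summing the geometric series on each side of $\gamma=W/q$ gives $\sum_\gamma\gamma v_\gamma\lesssim W$. ∎

The third lemma averages over the pairs of one example. This is where the discount appears.

**Lemma 3** *In the setting of Lemma 1, fix an index $i$, a sign $b$, a non-random example $\xi$ and $s>0$. Define $q_k,G_k$ as in Lemma 2, for the sign $b\sigma_i$ and $X=\langle w,z_k\rangle$. Put $\bar q=\operatorname{av}_kq_k$, $\omega_k=e^{-s^2/\rho_k^2}$, $\bar\omega=\operatorname{av}_k\omega_k$ and $\beta_i^2=\sum_j\beta_{ij}^2$. Then*

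$$\operatorname{av}_kG_k\lesssim\eta_i\sqrt{\bar q}+\operatorname{av}_k\mathbb 1_{\rho_k>s}\min(1,\beta_ir_k)+\beta_is\sqrt{\bar q+\bar\omega}.$$

*Proof.* We first show that all $x_k\ge0$ satisfy

$$\operatorname{av}_k\frac{\min(x_k,x_k^{1/3})}{\sqrt{\alpha_k}}\le4\sqrt{\operatorname{av}_kx_k}. \tag{8}$$

Let $v=\operatorname{av}_kx_k>0$. The indices with $\alpha_k>v$ contribute at most $\sqrt v$. By Hölder's inequality, the others contribute at most $v^{1/3}(\int_0^v\alpha^{-3/4}d\alpha)^{2/3}\le3\sqrt v$.

We drop the index $i$ and consider only those $k$ with $G_k>0$. If $r_k=0$, then $q_k\ge1/2$, and (5) with $f=1$ and $j\to-\infty$ gives $G_k\le\eta\le\eta\sqrt{2q_k}$. Otherwise Lemma 2 applies with $X_j=\langle V_j,z_k\rangle$ and $D_j=2^j\beta_j^2$. The terms $\eta\sqrt{q_k}$ average to at most $\eta\sqrt{\bar q}$.

Each of the last two terms of (6) is $\lesssim\Gamma\beta\sqrt q$. Hence

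$$G_k\lesssim\eta\sqrt{q_k}+\beta r_k\sqrt{q_k\ln(e/q_k)}. \tag{9}$$

As $G_k\le1$ and $q\ln(e/q)\le1$, this settles the long pairs.

Suppose next that $\rho_k\le s$ and $q_k<\omega_k^2$. The function $q\ln(e/q)$ increases on $[0,1]$, so $r_k^2q_k\ln(e/q_k)\le3s^2\omega_k^2/\alpha_k$. By (8), the last terms of (9) for these pairs contribute $\lesssim\beta s\sqrt{\bar\omega}$.

The remaining pairs have $\rho_k\le s$ and $q_k\ge\omega_k^2$. For them we may use (6) with $\Gamma_k^2=3s^2/\alpha_k$. Write its second term as $\sqrt{q_k}\,U_k$. By Cauchy–Schwarz,

$$U_k^2\lesssim\sum_{j:\,2^j\ge\Gamma_k^2}\Gamma_k^3\,2^{-j/2}\beta_j^2.$$

For every $v>0$ we have $\operatorname{av}_k\alpha_k^{-3/2}\mathbb 1_{\alpha_k\ge v}\le3v^{-1/2}$. Hence $\operatorname{av}_k\Gamma_k^3\mathbb 1_{\Gamma_k^2\le2^j}\lesssim s^22^{j/2}$, and so $\operatorname{av}_kU_k^2\lesssim s^2\beta^2$. The second terms therefore contribute $\lesssim\beta s\sqrt{\bar q}$.

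For the third term, choose $j(k)$ attaining at least half of the supremum, and put $\bar q_j=\operatorname{av}_kq_k\mathbb 1_{j(k)=j}$. For each $j$ with $D_j>0$, apply (8) to $x_k=q_k\mathbb 1_{j(k)=j}/D_j$. The pairs with $j(k)=j$ contribute

$$\lesssim s\,2^{-j/2}\sqrt{D_j\bar q_j}=s\beta_j\sqrt{\bar q_j}.$$

By Cauchy–Schwarz, the sum over $j$ is at most $\beta s\sqrt{\bar q}$. ∎

*Proof of Theorem 1.* Fix $\tau\in(0,1]$, $s>0$ and $u\ge1$, and put $\Lambda=(B^2s^2+u)/m$. We claim that, with probability at least $1-4e^{-u}$,

$$L(w)-\hat\epsilon(w)\le C_1\Big(\Psi(s)+\sqrt{(\tau+p(s))\Lambda}\Big)\quad\text{whenever }L(w)\le\tau. \tag{10}$$

This is trivial if $\tau<4u/m$, so assume $\tau\ge4u/m$.

Draw $2m$ independent examples $\xi_i^b$, with $b=\pm1$, and independent uniform signs $\sigma_i$. Take $\mathcal S=(\xi_i^{\sigma_i})_i$. Let $\hat L'(w)$ be the fraction of pairs with non-positive margin in the other half $(\xi_i^{-\sigma_i})_i$. Define $\tilde\Psi$ and $\tilde p$ like $\Psi(s)$ and $p(s)$, but sum over the pairs of both halves, keeping the factor $1/n$ and using the same $t_i$ for $\xi_i^{1}$ and $\xi_i^{-1}$. These two quantities do not depend on $\sigma$.

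Condition on the $2m$ examples. Let $A$ be the set of sign vectors for which some $w$ satisfies

$$\hat L'(w)\le2\tau,\qquad \hat L'(w)-\hat\epsilon(w)>C_2\Big(\tilde\Psi+\sqrt{(\tau+\tilde p)\Lambda}\Big).$$

Suppose that $|A|\ge e^{-u}2^m$. Choose such a $w(\sigma)$ for each $\sigma\in A$, and let $\sigma$ be uniform on $A$. Apply Lemma 3 to each $(i,b,\xi_i^b)$, sum, and divide by $m$. The left sides give $\mathbb E[\hat L'(w)-\hat\epsilon(w)]$. The numbers $\bar q/m$ sum to $\mathbb E\hat L'(w)\le2\tau$, and the numbers $\bar\omega/m$ sum to $\tilde p$. Cauchy–Schwarz and the budgets of Lemma 1 yield

$$\mathbb E[\hat L'(w)-\hat\epsilon(w)]\lesssim\sqrt{\tau u/m}+\tilde\Psi+Bs\sqrt{(\tau+\tilde p)/m}.$$

For $C_2$ large this contradicts the definition of $A$. Hence uniform signs fall in $A$ with probability less than $e^{-u}$.

By Chernoff's bound, a sum $Z$ of independent $[0,1]$-valued variables satisfies $\mathbb EZ\le2Z+2u$ with probability at least $1-e^{-u}$. Still conditionally on the examples, apply this to $Z=mp(s)$. Apply it also to $m$ times the contribution of $\mathcal S$ to $\tilde\Psi$ at a fixed maximizer $t$, which is at most $m\Psi(s)$. Except with probability $2e^{-u}$, we get

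$$\tilde p\le4p(s)+4u/m,\qquad\tilde\Psi\le4\Psi(s)+4u/m. \tag{11}$$

Now suppose that (10) fails on $\mathcal S$ for some $w$. Given $\mathcal S$, Chebyshev's inequality shows that $|\hat L'(w)-L(w)|\le2\sqrt{\tau/m}\le\tau$ with probability at least $3/4$. In that case, for $C_1$ large, either $\sigma\in A$ or (11) fails. So (10) fails with probability at most $\frac43\cdot3e^{-u}$, as claimed.

Apply (10) for all $\tau\in\{1,\frac12,\frac14,\dots\}$ and all $s=\sqrt l/B$ with integer $l\ge1$, taking $u=l+\ln(8/(\delta\tau))$. The failure probabilities sum to less than $\delta$. Consider any $s\ge0$ and any $w$ with $L(w)>\hat\epsilon(w)$. Choose $l=\lfloor B^2s^2\rfloor+1$, and the least $\tau$ in the grid with $\tau\ge\max(L(w),p(s))$.

We check that $\ln(1/\tau)\lesssim1+B^2s^2$. This is clear if $L(w)\ge1/2$. Otherwise

$$\frac1n\sum_{i,k}\min(1,Br_{ik})\ge1-\hat\epsilon(w)\ge\frac12,$$

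so at least a third of the pairs have $Br_{ik}\ge1/4$. At most a sixth of all pairs have $\alpha_k\le1/6$. Hence $p(s)\ge\frac16e^{-96B^2s^2}$, which gives the required bound.

By the monotonicity of $\Psi$ and $p$, we obtain

$$L(w)-\hat\epsilon(w)\lesssim\Psi(s)+\sqrt{(L(w)+p(s))\Lambda_s}.$$

Write $L=\hat\epsilon+(L-\hat\epsilon)$ under the root. The inequality of arithmetic and geometric means then gives (3). ∎

### 3.3 Tolerating Distant Classes

The choice $s=0$ already improves the capacity term of (2), because

$$\Psi(0)\le\frac Bm\Big(\sum_i(\operatorname{av}_kr_{ik})^2\Big)^{1/2}\le\frac{B\mathfrak G}{m\sqrt{K-1}}.$$

The second inequality can lose a factor $\sqrt{K-1}$. For $s=0$ we can also keep the constants of (2), so that the new bound is at least as good on every sample.

**Proposition 1** *With probability at least $1-\delta$, every $\|w\|\le B$ satisfies*

$$L(w)\le\hat\epsilon(w)+2\Psi(0)+3\sqrt{\ln(2/\delta)/(2m)}.$$

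*Proof.* Let $\psi=1-\mathcal L$. The Rademacher bound for $[0,1]$-valued losses of i.i.d. examples [14, Theorem 3.3] gives the statement with $\Psi(0)$ replaced by

$$\hat{\mathcal R}=\frac1m\mathbb E_\sigma\sup_w\sum_i\sigma_i\operatorname{av}_k\psi(\langle w,z_{ik}\rangle).$$

Fix $\theta\in[0,1]^n$ and split each term as $(1-\theta_{ik})\psi+\theta_{ik}\psi$. Put $\bar r_i=\operatorname{av}_k\theta_{ik}r_{ik}$. When $\bar r_i>0$, draw an index $k_i$ with probabilities proportional to $\theta_{ik}r_{ik}$. Since $\psi(0)=0$,

$$\operatorname{av}_k\theta_{ik}\psi(\langle w,z_{ik}\rangle)=\mathbb E\big[\bar r_i\,\psi(\langle w,z_{ik_i}\rangle)/r_{ik_i}\big].$$

The integrand is a 1-Lipschitz function of the inner product of $w$ with a vector of norm $\bar r_i$. When $\bar r_i=0$, the left side vanishes. Jensen's inequality, the contraction lemma [14] and Cauchy–Schwarz give

$$\hat{\mathcal R}\le\frac1n\sum_{i,k}(1-\theta_{ik})+\frac Bm\Big(\sum_i\bar r_i^2\Big)^{1/2}=\max_{t\ge0,\,\|t\|\le B}\frac1n\sum_{i,k}(1-\theta_{ik}+\theta_{ik}t_ir_{ik}).$$

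By the minimax theorem, the minimum of the right side over $\theta$ is $\Psi(0)$. ∎

At the other extreme, we may take $s$ so large that no pair is long.

**Corollary 1** *Let $R_*=\max_{i,k}\rho_{ik}$ and $\gamma=B^2R_*^2/m$. On the event of Theorem 1, if $0<\gamma\le1$, then $L(w)-\hat\epsilon(w)$ is at most an absolute constant times (1), with $\ell=\hat\epsilon(w)$.*

*Proof.* Put $\tau=\max(\hat\epsilon(w),\gamma)$ and $s^2=R_*^2\ln(e/\tau)$. Then $\Psi(s)=0$, $p(s)\le\tau$ and $\Lambda_s=\gamma\ln(e/\tau)+\ln(e/\delta)/m$. Substitute these in (3). ∎

The surrogate loss never exceeds the margin error, so for $K=2$ this recovers the bound of [11] at each fixed margin. For general $K$ we have $R_*^2\le\max_i\operatorname{av}_kr_{ik}^2$, which can be $K-1$ times smaller than the squared radius.

Intermediate values of $s$ give intermediate rates. Suppose that the distances follow a power law $r_{ik}=\alpha_k^{-\zeta}$ with $\zeta>1/2$. The capacity term of (2) is at least $2B(K-1)^{\zeta-1/2}/\sqrt m$, and the radius is $(K-1)^\zeta$. Bounds based on either quantity become vacuous as $K$ grows.

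Take instead $v=(B^2/m)^{1/(2\zeta)}$ and $s^2=v^{1-2\zeta}$. Then $\Psi(s)\le v$, $B^2s^2/m=v$ and $p(s)\le v\int_0^\infty\exp(-x^{2\zeta-1})\,dx$. Theorem 1 gives, for every $K$,

$$L(w)\le2\hat\epsilon(w)+C_\zeta\Big((B^2/m)^{1/(2\zeta)}+\frac{\ln(e/\delta)}m\Big).$$

## 4 Lower bound

Let $\mathcal P$ be a law for the ordered distances $(r_1,\dots,r_{K-1})$ of one example. The worst expected gap at error level $\tau$ is

$$\mathrm{Gap}(\mathcal P,\tau)=\sup_{(\mathcal D,\Phi)}\ \mathbb E\sup_{\|w\|\le B,\ L(w)\le\tau}\big(L(w)-\hat\epsilon(w)\big)_+.$$

The outer supremum runs over all problems whose distances have law $\mathcal P$, and an empty inner supremum is zero. The expectations of $\Psi(s)$ and $p(s)$ are the same for all these problems.

A pair at distance below $1/B$ can never reach margin one. We assume that the distances exceed this value by a constant factor, as is also done in the binary lower bound of [5].

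**Theorem 2** *Let $K\ge2$, $m\ge1$ and $\tau\in(0,1/2]$. Let $\mathcal P$ be any law under which all distances are at least $8/B$, and let $s$ be the unique solution of $\mathbb Ep(s)=\tau$. Then, up to absolute constants in both directions,*

$$\mathrm{Gap}(\mathcal P,\tau)\asymp\min\Big(\tau,\ \mathbb E\Psi(s)+Bs\sqrt{\tau/m}\Big).$$

*The upper estimate is the one supplied by Theorem 1.*

*Proof.* *Upper estimate.* At least three quarters of the pairs have $\alpha_k\ge1/4$, and hence $\rho_k\ge4/B$. Thus $\frac12\ge\frac34e^{-B^2s^2/16}$, which gives $Bs\ge1$.

Let $U$ be the infimum of the values $\ln(e/\delta)$ for which (3) holds on the sample. Theorem 1 gives $\mathbb EU\le2$. Only vectors with $\hat\epsilon(w)\le L(w)\le\tau$ matter, so Cauchy–Schwarz yields

$$\mathrm{Gap}\lesssim\mathbb E\Psi(s)+Bs\sqrt{\tau/m}+B^2s^2/m.$$

We conclude using $\mathrm{Gap}\le\tau$ and $\min(\tau,x)\le\sqrt{\tau x}$.

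*Realizing a problem.* Any law of finite-dimensional vectors $(z_k)$ arises from a multiclass problem. Let the input encode these vectors and the label, give the true class the feature vector $0$, and give the other classes the vectors $-z_k$.

Below, all vectors denoted by the letter $e$ with a subscript are orthonormal. An *ordinary* pair has $z_k=(2/B)e_0+c_ke_*$, with $c_k$ chosen so that $\|z_k\|=r_k$. Our weight vectors have coordinate $B/2$ on $e_0$ and $0$ on $e_*$. Ordinary pairs therefore have margin one. We construct one problem for each of the two terms.

*Memorizing long pairs.* Independently of its distances, declare an example active with probability $1/e$ and give it a uniform tag $J\in\{1,\dots,N\}$. Long pairs of active examples have $z_k=r_ke_J$. All other pairs are ordinary. Since $\mathbb 1_{\rho>s}\le e\cdot e^{-s^2/\rho^2}$, the expected fraction $\mu$ of active long pairs is at most $\tau$.

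Let $t$ attain $\Psi(s)$, chosen as a function of the distances only. Give $w$ the coordinate $\frac12\max_{i:J_i=J}t_i$ on each observed tag $J$, and zero on the other tags. Then $\|w\|\le B$ and $\mu-m/N\le L(w)\le\mu$. Each active long training pair has loss at most $1-\frac12\min(1,t_ir_{ik})$. Hence

$$\mathbb E[L(w)-\hat\epsilon(w)]\ge\frac{\mathbb E\Psi(s)}{2e}-\frac mN.$$

Letting $N\to\infty$ gives $\mathrm{Gap}\ge\mathbb E\Psi(s)/(2e)$.

*Selecting under-sampled cells.* For integers $l\ge1$, put $\pi_l=\mathbb E\operatorname{av}_k\mathbb 1_{\rho_k^2\ge s^2/l}$. Then $\tau\le\sum_le^{1-l}\pi_l$, so some $l$ satisfies $\pi_l\ge\tau e^{l/2}/5$. Fix this $l$ and let $R=\max(s/\sqrt l,8/B)$.

For each example, let $k^*$ be the largest $k$ with $\rho_k\ge R$, or zero if there is none. We have $\mathbb Ek^*/(K-1)\ge\pi_l$. This is immediate if $R=s/\sqrt l$, and otherwise $k^*=K-1$ always.

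Round $k^*$ down to a power of two, leaving zero unchanged, and write the result as $a(K-1)$. Call $a$ the *type* of the example. Then $\mathbb Ea\ge\tau e^{l/2}/10$. For $a>0$, the first $a(K-1)$ distances are at least $R_a=R/\sqrt{2a}$.

For each positive type of probability $P_a>0$, put

$$\theta_a=\frac{aP_a}{\mathbb Ea},\qquad d_a=\lceil\theta_aB^2R_a^2/8\rceil,$$

so that $\sum_a\theta_a=1$. Let $M=\lceil e^{27+l/2}\rceil$ and $\tau'=e^{-27}\tau/20$. For each such type, create $d_a$ groups of $M$ cells.

Declare an example of positive type active with probability $\tau'M/\mathbb Ea\le1$. Send an active example of type $a$ to a uniform cell $c$ of that type. Its first $a(K-1)$ pairs are

$$z_k=(2/B)e_0-(R_a/2)e_c+c_ke_*.$$

We can choose $c_k$ so that $\|z_k\|=r_k$, because $4/B^2+R_a^2/4\le R_a^2$. All other pairs are ordinary.

Select at most one cell in each group. Give $w$ the coordinate $2/R_a$ on each selected cell of type $a$, and zero on the other cells. The distinct types sum to at most $2$, so

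$$\|w\|^2\le\frac{B^2}4+\sum_a\frac{4d_a}{R_a^2}\le\frac{B^2}4+\frac{B^2}2+\frac{16}{R^2}\le B^2.$$

The non-ordinary pairs in selected cells have margin zero, and all other pairs have margin one. The number $N_c$ of training examples in a cell of type $a$ is binomial with mean $\lambda_a=m\theta_a\tau'/(ad_a)$. It follows that $L(w)\le\tau'\le\tau$. Moreover, $L(w)-\hat\epsilon(w)$ is the sum of $a(\lambda_a-N_c)/m$ over the selected cells.

We use the reverse Chernoff bound of Klein and Young [10]. A binomial variable $Z$ with mean $\lambda$ and success probability at most $1/2$ satisfies $\mathbb P(Z\le(1-x)\lambda)\ge e^{-9x^2\lambda}$ whenever $0<x\le1/2$ and $x^2\lambda\ge3$. We deduce

$$\mathbb P\Big(\lambda_a-N_c\ge\tfrac13\min\big(\lambda_a,\sqrt{\lambda_a\ln M}\big)\Big)\ge\frac1M. \tag{12}$$

Indeed, if $\lambda_a>\frac12\ln M$, take $x^2=\ln M/(9\lambda_a)$. Otherwise $\mathbb P(N_c=0)\ge e^{-2\lambda_a}\ge1/M$.

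Multinomial counts are negatively associated [3]. Each group therefore contains a cell with the deficit in (12) with probability at least $1-(1-1/M)^M\ge1/2$. Select such a cell when there is one, and no cell otherwise. Since $ad_a\ge\theta_aB^2R^2/16$ and $R^2\ln M\ge s^2/2$,

$$\mathrm{Gap}\ge\frac16\sum_a\min\Big(\theta_a\tau',\sqrt{\theta_a\tau'\,ad_a\ln M/m}\Big)\gtrsim\sum_a\theta_a\min\big(\tau,Bs\sqrt{\tau/m}\big).$$

The weights $\theta_a$ sum to one. Taking the better of the two constructions completes the proof. ∎

## 5 Conclusion

We have characterized, up to absolute constants, the generalization gap that the distances between joint feature vectors allow in the binary reduction. The characterization uses the distances discounted by their rank within each example. It improves the bound of [9], contains the optimal binary bound of [11], and gives rates independent of $K$ under power-law distances.

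The constants in Theorems 1 and 2 are large, and Proposition 1 is the version to use numerically. As in [9], the feature map is fixed before the sample is drawn. The lower bound holds in expectation and uses high-dimensional features, so knowledge of the dimension or of the kernel spectrum may still give smaller bounds on particular problems.
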